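\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\let\hat\widehat
\let\tilde\widetilde
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}

\title{An Elementary Proof of the Oracle Inequality\\ for Forest Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the oracle inequality of Liu, Xu, Gu, Gupta, Lafferty and Wasserman for forest density estimation in high dimensions. The original proof rests on sharp sup-norm rates for kernel estimates, taken from empirical process theory. We show that no such rate is needed. Once the estimates are bounded away from zero and infinity, the held-out weight of an edge is an average of bounded independent variables. The only probabilistic tools in the proof are the inequalities of Bernstein and Hoeffding. It applies to the original estimator and gives a stronger bound, with no term linear in the dimension. We also make explicit two conditions that the original proof uses tacitly, on the dimension and on the boundary of the domain, and show what goes wrong without them.
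\end{abstract}

\section{Introduction}

A density on $d$ variables whose graph is a forest is determined by its univariate and bivariate marginals, so it can be estimated nonparametrically even when $d$ is large. \citet{FDE}, hereafter FDE, build a method on this fact. Half of the data is used to form kernel estimates of the marginals, which give an estimate $\hat p_F$ for each forest $F$. The other half is used to select a forest $\hat F$. The true density need not factor over any forest.

The main theorem of FDE states that, for marginals of H\"older smoothness $\beta$,
\begin{equation}\label{eq.main}
R(\hat p_{\hat F})-\min_F R(\hat p_F)
=O_P\left(\sqrt{\log(nd)}\left(\frac{k^*+\hat k}{n^{\beta/(2+2\beta)}}+\frac{d}{n^{\beta/(1+2\beta)}}\right)\right).
\end{equation}
Here $R$ is the negative log-likelihood risk, and $\hat k$ and $k^*$ count the edges of the selected and the best forest. The candidates are either the forests on the Chow--Liu path (FDE Theorem 4.2) or all forests (FDE Theorem 4.3). All references to FDE are to its arXiv version.

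The proof in FDE, which is also the route described by \citet{survey}, first shows that all the kernel estimates converge at essentially the optimal rate in the sup norm. That step invokes a theorem of \citet{GG}, which in turn depends on Talagrand's inequality and on entropy bounds for VC classes of functions.

We replace this machinery with three observations.
\begin{enumerate}
\item The vertex terms of the risk are the same for every forest. They cancel in \eqref{eq.main} and need not be estimated.
\item The held-out weight of an edge is linear in the held-out empirical measure. Hoeffding's inequality controls it as soon as the logarithms of the training estimates are bounded.
\item Bounding these logarithms requires only a \emph{fixed} accuracy in the sup norm. For this it is enough to squeeze the kernel between two fixed functions.
\end{enumerate}
The resulting bound is that, with probability at least $1-2/n$, every candidate $F$ satisfies
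\begin{equation}\label{eq.new}
R(\hat p_{\hat F})-R(\hat p_F)\le C\,|\hat F\triangle F|
\left(\Bigl(\frac{\log n}{n}\Bigr)^{\beta/(2+2\beta)}+\sqrt{\frac{\log(nd)}{n}}\right).
\end{equation}
This implies \eqref{eq.main}. It has no term linear in $d$, and it charges only for the edges on which the two forests differ. Like the proof in FDE, ours needs a growth condition on $\log d$ and the absence of boundary bias. Our conditions are no stronger than those used there.

The closest earlier work that avoids empirical process theory is that of \citet{LLW} and \citet{SP}, who apply the bounded differences inequality to plug-in estimates of mutual information and related functionals. They change the estimator: it is reflected at the boundary, and clipped using bounds on the true density so that the logarithm is Lipschitz. \citet{GKW} study a histogram method, in $L_1$ loss and fixed dimension.

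Each of our tools is classical. Conditioning on the training sample and applying Hoeffding's inequality is the textbook analysis of data splitting \citep{DGL}. The squeeze is the bracketing proof of the Glivenko--Cantelli theorem, and uniform consistency for Riemann integrable kernels goes back to \citet{BR} and \citet{DW}. The bias calculation is standard \citep{Tsy}. The concentration of the $L_1$ error, which we use for a companion result, is due to \citet{Dev}. Our contribution is to show that these tools suffice and that they give \eqref{eq.new}.

Section~\ref{sec.prelim} fixes notation and Section~\ref{sec.method} describes the estimator. Section~\ref{sec.theory} states the results, and Section~\ref{sec.limits} examines the conditions on the dimension and the boundary. Proofs are in the appendix, where Sections~\ref{app.bias}--\ref{app.main} contain the whole proof of \eqref{eq.new}.

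\section{Preliminaries and Notation}\label{sec.prelim}

Let $X$ have density $p$ on $[0,1]^d$, where $d\ge2$. Both $d$ and $p$ may depend on $n$. The letter $S$ denotes a set of $m\in\{1,2\}$ coordinates, and $p_S$ is the density of $X_S$. Integrals and norms of marginals and their estimates are taken over $[0,1]^m$, and those of kernels over $\mathbb R^m$. The positive constants $c$ and $C$ may change from line to line. They, and the meaning of ``large $n$,'' depend only on the kernel, the bandwidth sequences and the constants in the hypotheses.

We identify a forest $F$ with its set of edges $e=\{i,j\}$. For edge weights $a_e$ we write $a(F)=\sum_{e\in F}a_e$. Put
\begin{equation}\label{eq.forest}
p_F(x)=\prod_{i=1}^d p_i(x_i)\prod_{\{i,j\}\in F}\frac{p_{ij}(x_i,x_j)}{p_i(x_i)p_j(x_j)},
\qquad
I_e=\int p_{ij}\log\frac{p_{ij}}{p_ip_j}.
\end{equation}
Let $\mathcal P^{(k)}$ be the set of densities $q$ such that $q=q_F$ for some forest with at most $k$ edges. The risk of a nonnegative function $q$ is $R(q)=-\int p\log q$.

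We use three textbook inequalities \citep[Chapters 2 and 6]{BLM}. Let $\bar Y$ be the average of $n$ independent copies of $Y$, where $|Y|\le b$ and $\E Y^2\le v$. For $t>0$,
\begin{align}
\P(|\bar Y-\E Y|>t)&\le2\exp\{-nt^2/(2b^2)\} &&\text{(Hoeffding)},\label{eq.hoeffding}\\
\P(|\bar Y-\E Y|>t)&\le2\exp\{-nt^2/(2v+4bt/3)\} &&\text{(Bernstein)}.\label{eq.bernstein}
\end{align}
The third is not needed for the main theorem. If a function $f$ of $n$ independent variables changes by at most $2b/n$ when one of them is changed, then
\begin{equation}\label{eq.mcdiarmid}
\P(f-\E f>t)\le\exp\{-nt^2/(2b^2)\}\qquad\text{(McDiarmid)}.
\end{equation}

\section{The Forest Density Estimator}\label{sec.method}

The data consist of two independent samples $\cD_1$ and $\cD_2$ from $p$. We let each have size $n$ rather than $n/2$, which affects only constants.

\subsection{Step 1: Fitting the marginals}

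Given a kernel $K$, let $K_1=K$ and $K_2(u,v)=K(u)K(v)$. The training estimates are
\begin{equation}\label{eq.kde}
\hat p_S(x)=\frac1{nh_m^m}\sum_{s\in\cD_1}K_m\biggl(\frac{X_S^{(s)}-x}{h_m}\biggr),
\qquad h_m\asymp\Bigl(\frac{\log n}{n}\Bigr)^{1/(m+2\beta)}.
\end{equation}
Note that $h_2^2\le h_1\le h_2$ for large $n$. The same formula on $\cD_2$ defines $\tilde p_S$. Substituting $\hat p_S$ for $p_S$ in \eqref{eq.forest} defines $\hat p_F$ and $\hat I_e$. For $e=\{i,j\}$, set
\[
g_e(x_i,x_j)=\log\frac{\hat p_{ij}(x_i,x_j)}{\hat p_i(x_i)\hat p_j(x_j)},\qquad w_e=\int p_e\,g_e .
\]
Since $\log\hat p_F=\log\hat p_\emptyset+\sum_{e\in F}g_e$, we have
\begin{equation}\label{eq.risk}
R(\hat p_F)=R(\hat p_\emptyset)-w(F).
\end{equation}

\subsection{Step 2: Selecting the forest}

The held-out weight of an edge is
\begin{equation}\label{eq.weight}
\hat w_e=\int\tilde p_e\,g_e .
\end{equation}
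The held-out risk of FDE equals $-\hat w(F)$ plus a term that does not depend on $F$. Minimizing it over a family $\cC$ of candidate forests therefore selects
\begin{equation}\label{eq.select}
\hat F\in\mathop{\rm arg\,max}_{F\in\cC}\hat w(F).
\end{equation}

FDE uses two families. One consists of all forests. The other is the path $\hat F^{(0)},\dots,\hat F^{(d-1)}$ produced by the greedy algorithm of \citet{Kruskal} and \citet{CL}, in which $\hat F^{(k)}$ maximizes $\hat I(F)$ among forests with $k$ edges. FDE also offers a cheaper substitute for \eqref{eq.weight}, the \emph{sample-average weight} $n^{-1}\sum_{s\in\cD_2}g_e(X_e^{(s)})$. We cover all of these variants.

\section{Statistical Properties}\label{sec.theory}

\subsection{Assumptions on the density}

\begin{assumption}\label{as.density}
There are positive constants $\beta,L,c_1,c_2$ for which the following hold.
\begin{itemize}
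\item[(D1)] Each $p_S$ has a Taylor polynomial $T_{S,x}$ of degree $\lfloor\beta\rfloor$ at each $x\in[0,1]^m$. For each fixed $r>0$ and large $n$, all $S$ and $x$ satisfy
\[
|p_S(y)-T_{S,x}(y)|\le L\|y-x\|_2^\beta\quad\text{whenever }\|y-x\|_2\le rh_m .
\]
\item[(D2)] We have $c_1\le p_S\le c_2$ for all pairs $S$, and hence by integration for all singletons.
\end{itemize}
\end{assumption}

These are the conditions of FDE. When $x$ is near a face of the cube, the ball in (D1) extends outside it, and the bias bound of FDE (Lemma A.2 there) needs (D1) on the whole ball. The model is thus one without boundary effects. To give this a definite meaning, in this section we extend $p_S$ periodically and take the differences in \eqref{eq.kde} modulo one, in $[-\frac12,\frac12)^m$. Section~\ref{sec.boundary} treats the other natural reading, in which $p_S$ vanishes outside the cube.

\subsection{Assumptions on the kernel}

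\begin{assumption}\label{as.kernel}
The kernel has the following properties.
\begin{itemize}
\item[(K1)] $K$ is bounded, vanishes outside some interval $[-a,a]$, and has integral one.
\item[(K2)] $K$ is continuous almost everywhere.
\item[(K3)] $\int u^\ell K(u)\,du=0$ for $1\le\ell\le\lfloor\beta\rfloor$.
\end{itemize}
\end{assumption}

The kernel may be discontinuous and may take negative values.

\begin{remark}
FDE also works with kernels satisfying (K1) and (K3). In place of our (K2), it takes $K$ to be a finite linear combination of functions $f$ for which $\{(s,u):f(s)\ge u\}$ is a finite Boolean combination of sets $\{Q(s,u)\ge\phi(u)\}$, with $Q$ a polynomial. That condition implies ours. Indeed, for fixed $u$ the set $\{s:f(s)\ge u\}$ is then a finite union of intervals. Every discontinuity of $f$ is a boundary point of such a set with $u$ rational, so there are only countably many.
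\end{remark}

\subsection{Risk consistency}

Assumptions \ref{as.density} and \ref{as.kernel} are in force throughout this subsection. We need two facts about the kernel estimates.

\begin{lemma}[Bias]\label{lem.bias}
For large $n$ and all $S$, $\|\E\hat p_S-p_S\|_\infty\le Ch_m^\beta$.
\end{lemma}

\begin{lemma}[Fixed accuracy]\label{lem.fixed}
Fix $\epsilon>0$. There is $\gamma>0$ such that, if $n$ is large and
\begin{equation}\label{eq.dim}
\log d\le\gamma\,nh_2^2,
\end{equation}
then $\max_S\|\hat p_S-\E\hat p_S\|_\infty\le\epsilon$ with probability at least $1-1/n$.
\end{lemma}

In the results below, $\gamma$ is the constant belonging to $\epsilon=c_1/4$. Our rates and those of FDE are, respectively,
\[
\delta_m=h_m^\beta+\sqrt{\frac{\log(nd)}n},
\qquad
\rho_m=\frac{\sqrt{\log(nd)}}{n^{\beta/(m+2\beta)}} .
\]
Since $\beta/(m+2\beta)<1/2$, we have $\delta_m=o(\rho_m)$ uniformly in $d$.

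\begin{theorem}[Oracle inequality]\label{thm.main}
Let $n$ be large and let \eqref{eq.dim} hold. Let $\hat F$ be selected by \eqref{eq.select} from any nonempty family $\cC$ of forests, which may depend on the data. With probability at least $1-2/n$,
\[
R(\hat p_{\hat F})-R(\hat p_F)\le C\,|\hat F\triangle F|\,\delta_2\qquad\text{for all }F\in\cC .
\]
For the sample-average weights, $\delta_2$ may be replaced by $\sqrt{\log(nd)/n}$.
\end{theorem}

\begin{corollary}[FDE Theorems 4.2 and 4.3]
Under \eqref{eq.dim}, the bound \eqref{eq.main} holds both for the Chow--Liu path and for the family of all forests.
\end{corollary}

\begin{proof}
Take $F$ to minimize the risk over $\cC$. Then $|\hat F\triangle F|\le\hat k+k^*$, and $\delta_2=o(\rho_2)$.
\end{proof}

FDE Theorem 4.1 is a companion result, which compares the estimate with the best forest density and has the rate $k\rho_2+d\rho_1$. It too can be proved, and sharpened, without a sup-norm rate.

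\begin{theorem}[Fixed number of edges]\label{thm.fixedk}
Let $n$ be large and let \eqref{eq.dim} hold. With probability at least $1-2/n$, we have $\max_e|\hat I_e-I_e|\le C\delta_2$ and
\[
R(\hat p_{\hat F^{(k)}})-\inf_{q\in\mathcal P^{(k)}}R(q)\le C(k\delta_2+d\delta_1)\qquad\text{for all }0\le k\le d-1 .
\]
\end{theorem}

In particular, with probability tending to one, $\hat I$ correctly orders all pairs of edges whose mutual informations differ by at least a fixed multiple of $\rho_2$. This is the probabilistic step in the structure selection result, FDE Theorem 4.4.

\section{Dimension and Boundary Effects}\label{sec.limits}

The proofs of the results above do not depend on this section. Its purpose is to explain the two conditions that the statements in FDE leave implicit.

\subsection{Growth of the dimension}

The proof in FDE needs its sup-norm rate $\rho_2$ to tend to zero, both to apply the theorem of \citet{GG} and to bound $\log\hat p_S$. This means $\log d=o(n^{\beta/(1+\beta)})$. Condition \eqref{eq.dim} is weaker, because
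\[
nh_2^2\asymp n^{\beta/(1+\beta)}(\log n)^{1/(1+\beta)} .
\]

Beyond this order the procedure itself breaks down. Let $p$ be uniform. For a given pair $e$, a fixed square of side $(2a+1)h_2$ contains no training point with probability at least $\exp(-C_0nh_2^2)$, for a constant $C_0$. In that case $\hat p_e$ vanishes on a square of side $h_2$. These events are independent for $\lfloor d/2\rfloor$ disjoint pairs. So if $\log d\ge2C_0nh_2^2$, then with probability tending to one some $g_e$ involves the logarithm of zero on an open set.

FDE mentions truncation as a practical safeguard. If the training estimates are clipped to a fixed compact subinterval of $(0,\infty)$, then our proof does not need Lemma~\ref{lem.fixed}, and Theorem~\ref{thm.main} holds for every $d$.

\subsection{The cube with a boundary}\label{sec.boundary}

Suppose now that $p_S$ vanishes outside the cube, that (D1) is imposed only for $y$ in the cube, and that \eqref{eq.kde} uses ordinary differences. The kernel estimates are then inconsistent at the faces, so the sup-norm lemma of FDE fails. Our argument still applies.

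\begin{proposition}\label{prop.boundary}
In this setting the following hold.
\begin{itemize}
\item[(a)] Suppose that $\E\hat p_S\ge c_0>0$ on $[0,1]^m$ for all $S$ and large $n$. (For a symmetric nonnegative kernel one can take $c_0=c_1/4$.) Then Theorems \ref{thm.main} and \ref{thm.fixedk} hold, for a suitable $\gamma$, with $h_m^\beta$ replaced by $h_m^{\min(\beta,1)}$. In particular, \eqref{eq.main} holds for $\beta\le1$ with the weights \eqref{eq.weight}, and for every $\beta$ with the sample-average weights.
\item[(b)] Let $1<\beta<2$, $d=2$ and $K=\frac12\mathbf 1_{[-1,1]}$. There is a sequence of densities, satisfying (D1) and (D2) with fixed constants, for which \eqref{eq.main} is false with the weights \eqref{eq.weight}.
\end{itemize}
\end{proposition}

By part (b), any proof of \eqref{eq.main} for general $\beta$ must exclude boundary bias in some way.

\section{Conclusion}

Selecting a forest on held-out data requires the training estimates to have bounded logarithms, but it does not require them to converge at any rate. This reduces the oracle inequality to scalar concentration, one edge at a time. The reduction also removes the term linear in $d$, and it replaces the VC condition on the kernel by Riemann integrability.

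\appendix
\section{Proofs}

We write $h=h_m$ when $m$ is clear. For a bounded, compactly supported function $W$ and large $n$, a change of variables gives
\begin{equation}\label{eq.mean}
\E\Bigl[h^{-m}W\Bigl(\frac{X_S-x}h\Bigr)\Bigr]=\int W(u)\,p_S(x+hu)\,du .
\end{equation}

\subsection{Proof of Lemma \ref{lem.bias}}\label{app.bias}

By (K1) and (K3), $\int K_m(u)\,T_{S,x}(x+hu)\,du=p_S(x)$. Subtracting this from \eqref{eq.mean} with $W=K_m$, and using (D1), we get
\[
|\E\hat p_S(x)-p_S(x)|\le Lh^\beta\int|K_m(u)|\,\|u\|_2^\beta\,du=Ch^\beta. \tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem.fixed}}

For $0<\eta\le1$, let $K^+(u)$ and $K^-(u)$ be the supremum and infimum of $K_m(v)$ over $\|v-u\|_\infty<\eta$. These functions are semicontinuous and uniformly bounded, and they vanish outside a fixed cube. By (K2), $K^+-K^-\to0$ almost everywhere as $\eta\to0$. By dominated convergence we can fix $\eta$, independent of $n$, so that
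\[
c_2\int(K^+-K^-)\le\epsilon/2 .
\]

Let $\hat p_S^\pm$ be the estimate \eqref{eq.kde} with $K^\pm$ in place of $K_m$. Choose a grid of at most $Ch^{-m}$ points such that every $x\in[0,1]^m$ has a grid point $z$ with $\|x-z\|_\infty<\eta h$. For every sample,
\[
\hat p_S^-(z)\le\hat p_S(x)\le\hat p_S^+(z).
\]
The same inequalities hold for the expectations, and by \eqref{eq.mean} the two outer expectations differ by at most $\epsilon/2$. Hence
\[
|\hat p_S(x)-\E\hat p_S(x)|\le\epsilon/2+\max_\pm|\hat p_S^\pm(z)-\E\hat p_S^\pm(z)| .
\]

Each $\hat p_S^\pm(z)$ is an average of $n$ independent copies of a variable bounded by $Ch^{-m}$. By \eqref{eq.mean} with $W=(K^\pm)^2$, its second moment is also at most $Ch^{-m}$. By \eqref{eq.bernstein}, the average is more than $\epsilon/2$ from its mean with probability at most $2\exp(-cnh^m)$. Now sum over the sets $S$, the grid points and the two signs. Since $h_m^m\ge h_2^2$, the total is at most
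\[
Cd^2h_2^{-2}\exp(-cnh_2^2).
\]
With $\gamma=c/4$ this is below $1/n$ for large $n$, because $nh_2^2\ge n^{\beta/(1+\beta)}$. \qed

\subsection{Proof of Theorem \ref{thm.main}}\label{app.main}

Apply Lemma~\ref{lem.bias}, and Lemma~\ref{lem.fixed} with $\epsilon=c_1/4$. With probability at least $1-1/n$, the sample $\cD_1$ satisfies
\begin{equation}\label{eq.bounded}
c_1/2\le\hat p_S\le2c_2\qquad\text{for all }S .
\end{equation}
Condition on such a sample. The functions $g_e$ are now fixed, and $|g_e|\le B$ for a constant $B$.

Writing out $\tilde p_e$ in \eqref{eq.weight} gives
\[
\hat w_e=\frac1n\sum_{s\in\cD_2}\int h_2^{-2}K_2\biggl(\frac{X_e^{(s)}-x}{h_2}\biggr)g_e(x)\,dx .
\]
The summands are independent, identically distributed, and bounded by $b=B\|K_2\|_1$. Their mean is $\int(\E\tilde p_e)g_e$. By Lemma~\ref{lem.bias}, this differs from $w_e$ by at most $B\|\E\tilde p_e-p_e\|_1\le Ch_2^\beta$. Apply \eqref{eq.hoeffding} with $t=2b\sqrt{\log(nd)/n}$ and sum over the $\binom d2$ edges. With conditional probability at least $1-1/n$,
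\[
\max_e|\hat w_e-w_e|\le C\delta_2 .
\]

For $F\in\cC$ we have $\hat w(F)\le\hat w(\hat F)$. So \eqref{eq.risk} gives
\[
R(\hat p_{\hat F})-R(\hat p_F)=w(F)-w(\hat F)
\le(w-\hat w)(F)-(w-\hat w)(\hat F)\le C\,|\hat F\triangle F|\,\delta_2 ,
\]
since the common edges cancel.

For the sample-average weights, the summands $g_e(X_e^{(s)})$ are bounded by $B$ and have mean exactly $w_e$. The term $h_2^\beta$ therefore does not arise. \qed

\subsection{Proof of Theorem \ref{thm.fixedk}}\label{app.fixedk}

We first recall the form of the oracle \citep{CL,BJ}. Suppose $q=q_F$, and root each tree of $F$. Then $q$ is the product of the marginals of the roots and the conditional densities of the other vertices given their parents. Nonnegativity of the Kullback--Leibler divergence, applied to each factor, gives $R(q)\ge R(p_F)=R(p_\emptyset)-I(F)$. Since $I_e\ge0$, there is a forest $F^\circ$ with exactly $k$ edges such that
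\begin{equation}\label{eq.oracle}
\inf_{q\in\mathcal P^{(k)}}R(q)=R(p_\emptyset)-I(F^\circ).
\end{equation}

Let $\Delta_S=\|\hat p_S-p_S\|_1$. By \eqref{eq.mean} with $W=K_m^2$, we have $\mathrm{Var}\,\hat p_S(x)\le C/(nh^m)$. Hence
\begin{equation}\label{eq.var}
\E\|\hat p_S-\E\hat p_S\|_1\le C(nh^m)^{-1/2}\le Ch^\beta ,
\end{equation}
and Lemma~\ref{lem.bias} gives $\E\Delta_S\le Ch^\beta$. Changing one observation changes $\Delta_S$ by at most $2\|K_m\|_1/n$. By \eqref{eq.mcdiarmid} and a union bound, $\Delta_S\le C\delta_m$ for all $S$ with probability at least $1-1/n$.

Suppose that this event and \eqref{eq.bounded} both occur. Then $\|\log\hat p_S-\log p_S\|_1\le2\Delta_S/c_1$. Using $p_S\le c_2$ and $\delta_1\le\delta_2$, we obtain
\[
|R(\hat p_\emptyset)-R(p_\emptyset)|\le Cd\delta_1,\qquad
|w_e-I_e|\le C\delta_2,\qquad
|\hat I_e-w_e|\le B\Delta_e\le C\delta_2 .
\]
The last two bounds give $|\hat I_e-I_e|\le C\delta_2$. As $\hat I(F^\circ)\le\hat I(\hat F^{(k)})$, they also give
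\[
I(F^\circ)-w(\hat F^{(k)})\le(I-\hat I)(F^\circ)+(\hat I-w)(\hat F^{(k)})\le Ck\delta_2 .
\]
Subtracting \eqref{eq.oracle} from \eqref{eq.risk} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop.boundary}}

(a) Identity \eqref{eq.mean} and the proof of Lemma~\ref{lem.fixed} are unchanged. We have $c_0\le\E\hat p_S\le c_2\|K_m\|_1$, so taking $\epsilon=c_0/2$ gives \eqref{eq.bounded} with different constants. The proof of Lemma~\ref{lem.bias} applies at all points farther than $ah$ from the boundary. The remaining points have measure $O(h)$, and the bias there is bounded. Thus $\|\E\hat p_S-p_S\|_1\le C(h^\beta+h)$. Once \eqref{eq.bounded} is known, Sections \ref{app.main} and \ref{app.fixedk} use the bias only through this $L_1$ norm.

(b) Write $h=h_2$. Fix a smooth function $\psi$ with compact support in $(0,1)$ such that $\int\psi=0$ and $\int\psi^2=1$. For large $n$, let
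\[
p(x,y)=1+\sqrt{2h}\,\psi(x)\psi(y).
\]
The marginals are uniform, and $I_{12}=\int p\log p=h+o(h)$. Put
\[
\kappa(x)=\min\Bigl\{1,\ \frac12+\frac{\min(x,1-x)}{2h}\Bigr\},
\qquad q(x,y)=\kappa(x)\kappa(y)p(x,y).
\]
For large $n$ we have $\kappa=1$ on the support of $\psi$, so $\E\hat p_{12}=q+O(h^2)$ uniformly. Also, $\E\hat p_i$ lies in $[\frac12,1]$ and equals one outside a set of length $2h_1=o(h)$.

Since $\beta>1$, \eqref{eq.var} shows that $\|\hat p_{12}-q\|_1$, $\|\tilde p_{12}-q\|_1$ and $\|\hat p_i-1\|_1$ are all $o_P(h)$. By Lemma~\ref{lem.fixed}, the training estimates lie in $[\frac18,2]$ with probability tending to one. Hence $\|g_{12}-\log q\|_1=o_P(h)$, and
\begin{align*}
w_{12}&=\int p\log q+o_P(h)=h+8h\int_{1/2}^1\log v\,dv+o_P(h)=(4\log2-3)h+o_P(h),\\
\hat w_{12}&=\int q\log q+o_P(h)=h+8h\int_{1/2}^1v\log v\,dv+o_P(h)=(\log2-\tfrac12)h+o_P(h).
\end{align*}
So $w_{12}<0<\hat w_{12}$ with probability tending to one. The edge is then selected, and by \eqref{eq.risk} the excess risk is $(3-4\log2+o_P(1))h$. The rate in \eqref{eq.main} is $O(\rho_2)$, which is $o(h)$ because $\beta>1$. \qed

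\end{document}
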